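# A sharp upper bound for log-linear marginal likelihoods with Gaussian or conjugate priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed-form upper bound is proved for the posterior normalising integral of any discrete log-linear or multinomial logistic model with a Gaussian or conjugate prior. It holds for all features, dimensions, sample sizes and numbers of outcomes, and is an equality for BDeu. It extends Alzer's beta function inequality, with the same constant, to every log-linear model. The proof uses a mixed-norm Brascamp–Lieb inequality. As a consequence, the error of the Laplace approximation to the log integral lies between $-S/32$ and $S/4$, where $S$ is computed from the Hessian at the mode. Both constants are optimal, and the upper estimate extends to all regular exponential families in their natural parameters. For Gaussian priors, a test is derived which can prune all supersets of a parent set at once.

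## 1 Log-linear local scores

With complete data and independent parameter priors, the log marginal likelihood of a Bayesian network (BN) is a sum of *local scores*, one per variable. Fix a variable with values $k=1,\dots,r$ and a parent set $W$ with instantiations $j=1,\dots,q$. A *log-linear* conditional distribution has the form

$$P_\theta(k|j)=\frac{\exp(o_{jk}+a_{jk}\cdot\theta)}{\sum_l\exp(o_{jl}+a_{jl}\cdot\theta)},\qquad\theta\in\mathbb R^d,\quad d\ge1,$$

with arbitrary features $a_{jk}\in\mathbb R^d$ and offsets $o_{jk}\in\mathbb R$. This covers multinomial logistic regression and conditional random fields. Taking $q=1$, with $k$ running over the cells of a contingency table, covers discrete Markov networks.

Fix a positive semidefinite matrix $\Lambda$. For real counts $x_{jk}\ge0$ define

$$B(x)=\int_{\mathbb R^d}e^{-\theta^T\Lambda\theta/2}\prod_{j,k}P_\theta(k|j)^{x_{jk}}\,d\theta. \tag{1}$$

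Write $x_j=\sum_kx_{jk}$ and discard rows with $x_j=0$. Let the prior be proportional to the integrand of $B(\alpha)$, where the $\alpha_{jk}\ge 0$ are pseudo-counts and $B(\alpha)<\infty$. For $N$ datapoints with counts $n_{jk}$ the local score is

$$z(W)=\log B(n+\alpha)-\log B(\alpha). \tag{2}$$

The choice $\alpha=0$ gives a Gaussian prior, and $\Lambda=0$ gives the conjugate prior [14, 21]. Only the first term of (2) depends on the data.

Call the model *saturated* if $\Lambda=0$ and $\theta$ consists of one free logit for each $j$ and each $k<r$. Then $B(x)=\prod_j\bigl(\prod_k\Gamma(x_{jk})\bigr)/\Gamma(x_j)$ is a product of beta functions, and with equal pseudo-counts (2) is the BDeu score. For general features no closed form for (1) is known.

## 2 Why bound scores that have no closed form

Exact BN learning relies on a simple observation [23]: if $L\subset W$ and $z(W)<z(L)$, then no optimal network uses $W$. Upper bounds let this comparison be made for many sets $W$ together. For BDeu such bounds were given by de Campos and Ji [12], by Cussens [11], and by Correia, Cussens and de Campos [10]. Their purpose is to bring large parent sets within reach.

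A large parent set, however, calls for a model with far fewer than $q(r-1)$ parameters. All these bounds start from the gamma function formula for the score, so none applies to such a model. The usual substitute is the Laplace approximation, which cannot justify pruning unless its error is bounded numerically.

That error has been studied closely. Barber, Drton and Tan [4] obtain the order $\sqrt{d^3\log^3N/N}$ for generalised linear models, with high probability and under conditions on the Hessian. Katsevich [18] obtains $d^2/N$ under growth conditions on higher derivatives. Katsevich and Katsevich [17] expand the log integral to any order, assuming bounded derivative tensors and a tail condition, and leave explicit constants for future work. Dehaene [13] studies computable estimates of the Kullback–Leibler error. The expansions in [17, 18] cover integrands more general than (1) and give higher-order terms, which the present paper does not. The bound below has explicit constants and needs no conditions on higher derivatives, tails or sample size.

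The starting point is Cussens's use of the following inequality.

**Theorem 1** *(Alzer [1]). If $r\ge2$, $x_1,\dots,x_r\ge c>0$ and $x_+=\sum_kx_k$, then*

$$\frac{\prod_k\Gamma(x_k)}{\Gamma(x_+)}\le\beta_r(c)\,\frac{\prod_kx_k^{x_k-1/2}}{x_+^{x_+-1/2}},\qquad\beta_r(c)=r^{rc-1/2}c^{(r-1)/2}\frac{\Gamma(c)^r}{\Gamma(rc)}.$$

Up to its constant, the right-hand side is the Laplace approximation of the beta function in logit coordinates, the coordinates recommended by MacKay [20]. So Alzer's theorem is a sharp bound on a Laplace error, and one can ask whether it survives when the closed form is lost. It does.

## 3 Extending Alzer's bound

Let $\mu$ be the remainder in Stirling's formula, and rescale it:

$$\mu(y)=\log\Gamma(y)-(y-\tfrac12)\log y+y-\tfrac12\log2\pi,\qquad\omega(\tau)=\tau\mu(1/\tau),\quad\omega(0)=0.$$

Equivalently,

$$\tau\,\Gamma(1/\tau)^\tau=(2\pi\tau)^{\tau/2}e^{\omega(\tau)-1}. \tag{3}$$

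A *table* is an array of numbers $p_{jk}>0$ with $\sum_kp_{jk}=1$. Given a table, put

$$m_{jk}=x_jp_{jk},\qquad b_{jk}=a_{jk}-\sum_lp_{jl}a_{jl},$$

$$g=\sum_{j,k}(x_{jk}-m_{jk})a_{jk},\qquad H=\Lambda+\sum_{j,k}m_{jk}b_{jk}b_{jk}^T.$$

When $H$ is positive definite, let $v_{jk}=H^{-1/2}b_{jk}$, $\sigma_{jk}=|v_{jk}|$ and $\sigma=\max_{j,k}\sigma_{jk}$. Let $\rho_j$ be the largest eigenvalue of $\sum_kp_{jk}v_{jk}v_{jk}^T$. The main result is as follows.

**Theorem 2** *Let $p$ be any table such that $H$ is positive definite and $g=\Lambda\theta_0$ for some $\theta_0$. Then*

$$\log B(x)\le A+E, \tag{4}$$

*where*

$$A=\sum_{j,k}\bigl[m_{jk}\log p_{jk}+(x_{jk}-m_{jk})o_{jk}\bigr]+\tfrac12\theta_0^T\Lambda\theta_0+\tfrac d2\log2\pi-\tfrac12\log\det H,$$

$$E=\sum_{j,k}m_{jk}\bigl[\omega(\sigma_{jk}^2+\rho_j)-\omega(\rho_j)\bigr].$$

Two choices of table are of particular use.

*The fitted table.* If $B(x)<\infty$, its log-concave integrand has a mode $\hat\theta$. For $p=P_{\hat\theta}$ we have $g=\Lambda\hat\theta$, and $H$ is the negative Hessian of the log integrand. It is positive definite, since the integrand would be constant along a null vector. Substituting $\theta_0=\hat\theta$ shows that $A$ is the Laplace approximation to $\log B(x)$.

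*The empirical table.* If all $x_{jk}>0$, we may take $p_{jk}=x_{jk}/x_j$ and $\theta_0=0$, so that no model has to be fitted. The first sum in $A$ is then the conditional entropy term of [11]. In the saturated model $\rho_j=1/x_j$, $\sigma_{jk}^2+\rho_j=1/x_{jk}$ and $\det H=\prod_j(\prod_kx_{jk})/x_j$. Hence $E=\sum_{j,k}\mu(x_{jk})-\sum_j\mu(x_j)$, and (4) is an equality.

Theorem 2 is deduced from an inequality for arbitrary densities.

**Theorem 3** *Let $m_{jk},\rho_j>0$, $v_{jk}\in\mathbb R^d$, and let $K$ be positive semidefinite. Put $x_j=\sum_km_{jk}$, $c_j=x_j\rho_j$, $\tau_{jk}=|v_{jk}|^2+\rho_j$ and $c_{jk}=m_{jk}\tau_{jk}$. Suppose that*

$$\sum_km_{jk}v_{jk}=0,\qquad\sum_km_{jk}v_{jk}v_{jk}^T\preceq c_jI\quad\text{for all }j,\qquad K+\sum_{j,k}m_{jk}v_{jk}v_{jk}^T=I. \tag{5}$$

*Then for all continuous probability densities $f_{jk}$ on $\mathbb R$ and all $w_0\in\mathbb R^d$,*

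$$\begin{aligned}&\int_{\mathbb R^d}e^{-(w-w_0)^TK(w-w_0)/2}\prod_j\Bigl(\int_{\mathbb R}\prod_kf_{jk}(v_{jk}\cdot w+s)^{c_{jk}/c_j}ds\Bigr)^{c_j}dw\\&\qquad\le(2\pi)^{d/2}\prod_j(2\pi\rho_j)^{c_j/2}\prod_{j,k}(2\pi\tau_{jk})^{-c_{jk}/2}.\end{aligned} \tag{6}$$

When all $c_j=1$, this follows from the geometric Brascamp–Lieb inequality [3, 8]. That classical inequality also suffices for Theorem 2 when $r=2$. For many rows with $r\ge3$, however, taking $c_j=1$ leaves a correction of order $d$ when each row is observed once. The freedom to take $c_j$ small removes this loss. The proof uses the heat-flow method of [6, 7, 9], and the additional step is the treatment of the inner integral. Barvinok and Rudelson [5] use related inequalities to estimate volumes of polyhedra.

**Proof of Theorem 3.** By monotone convergence we may assume that the $f_{jk}$ have compact support. For $t>0$, let $\ell_{jk}(t,\cdot)$ be the logarithm of the convolution of $f_{jk}$ with the $\mathcal N(0,t\tau_{jk})$ density. Then $2\partial_t\ell_{jk}=\tau_{jk}(\ell_{jk}''+\ell_{jk}'^2)$. Define

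$$\phi_j(t,w)=c_j\log\int\exp\Bigl(\frac1{c_j}\sum_kc_{jk}\ell_{jk}(t,v_{jk}\cdot w+s)\Bigr)ds,$$

$$\phi_0(t,w)=-\frac{(w-w_0)^TK(w-w_0)}{2(1+t)}-\frac{\operatorname{tr}K}2\log(1+t).$$

Put $\phi=\phi_0+\sum_{j\ge1}\phi_j$ and $J(t)=\int e^\phi dw$. We show that $J$ is non-decreasing and then compare its limits.

*One row.* Fix $j\ge1$ and drop it from double subscripts. Let $\langle\cdot\rangle$ denote the average over $s$ under the density proportional to the integrand in $\phi_j$. For $y\in\mathbb R^r$ write

$$\bar y=\frac1{x_j}\sum_km_ky_k,\qquad Q_j(y)=\sum_km_k(y_k-\bar y)^2,\qquad\xi_j(y)=\sum_km_ky_kv_k.$$

The first condition in (5) allows $y_k$ to be replaced by $y_k-\bar y$ in $\xi_j$. The second condition and Cauchy–Schwarz then give

$$|\xi_j(y)|^2\le c_jQ_j(y). \tag{7}$$

Now take $y_k=\tau_k\ell_k'(t,v_k\cdot w+s)$. Differentiating under the integral gives $\nabla\phi_j=\xi_j(\langle y\rangle)$ and

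$$2\partial_t\phi_j=\Bigl\langle\sum_kc_{jk}\tau_k\ell_k''+\sum_km_ky_k^2\Bigr\rangle,$$

$$\Delta\phi_j=\Bigl\langle\sum_kc_{jk}|v_k|^2\ell_k''\Bigr\rangle+\frac1{c_j}\bigl\langle|\xi_j(y-\langle y\rangle)|^2\bigr\rangle.$$

The log density of $s$ has derivative $\bar y/\rho_j$. Integration by parts in $s$ therefore gives $\rho_j\langle\sum_kc_{jk}\ell_k''\rangle=-x_j\langle\bar y^2\rangle$. Since $\tau_k-|v_k|^2=\rho_j$, we obtain

$$2\partial_t\phi_j-\Delta\phi_j=\langle Q_j(y)\rangle-\frac1{c_j}\bigl\langle|\xi_j(y-\langle y\rangle)|^2\bigr\rangle\ \ge\ Q_j(\langle y\rangle). \tag{8}$$

The inequality uses (7) and $\langle Q_j(y)\rangle=Q_j(\langle y\rangle)+\langle Q_j(y-\langle y\rangle)\rangle$.

*All rows.* Let $y^{(j)}$ be the vector $\langle y\rangle$ for row $j$, and let $u=-(w-w_0)/(1+t)$. Then $\nabla\phi_0=Ku$ and $2\partial_t\phi_0-\Delta\phi_0=u^TKu$. For a unit vector $\zeta$,

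$$\zeta\cdot\nabla\phi=\zeta^TKu+\sum_{j,k}m_{jk}\bigl(y^{(j)}_k-\bar y^{(j)}\bigr)(\zeta\cdot v_{jk}).$$

Cauchy–Schwarz, the third condition in (5), and (8) now yield

$$|\nabla\phi|^2\le u^TKu+\sum_jQ_j(y^{(j)})\le2\partial_t\phi-\Delta\phi.$$

This says that $2\partial_te^\phi\ge\Delta e^\phi$.

*Integration.* For $t$ in a compact subinterval of $(0,\infty)$, compact support of $f_{jk}$ gives $\ell_{jk}'(t,s)=-s/(t\tau_{jk})+O(1)$ and $\ell_{jk}''=O(1)$. By (5), the log density of $s$ in row $j$ has derivative $-s/(t\rho_j)+O(1)$ uniformly in $w$, so its moments are bounded uniformly in $w$. Also $e^\phi$ has Gaussian decay in $w$, while $\partial_t\phi$, $\nabla\phi$ and $\Delta\phi$ are $O(1+|w|^2)$. This justifies the operations above and gives $2J'(t)\ge\int\Delta e^\phi dw=0$.

*The limits.* By Fatou's lemma, the left side of (6) is at most $\lim_{t\to0}J(t)$. For $t\to\infty$, rescale $w$ and $s$ by $\sqrt t$. Taking traces in (5) gives $\sum_{j,k}c_{jk}-\sum_jc_j=d-\operatorname{tr}K$, so the powers of $t$ combine to $(t/(1+t))^{\operatorname{tr}K/2}$, which tends to 1.

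The function $\sqrt t\exp\ell_{jk}(t,\sqrt t\,s)$ converges to the $\mathcal N(0,\tau_{jk})$ density. For $t\ge1$ it is at most $C\exp(-s^2/(2\tau_{jk})+C|s|)$. By dominated convergence and (5),

$$\lim_{t\to\infty}J(t)=\prod_{j,k}(2\pi\tau_{jk})^{-c_{jk}/2}\prod_j\Bigl(\int e^{-s^2/(2\rho_j)}ds\Bigr)^{c_j}\int e^{-|w|^2/2}dw.$$

This is the right side of (6). ∎

**Proof of Theorem 2.** We may assume all $\rho_j>0$: a zero can be replaced by a positive number which is sent to zero at the end. The rows of $x-m$ sum to zero and $g=\Lambda\theta_0$, so the integrand of (1) equals

$$\exp\Bigl(\sum_{j,k}(x_{jk}-m_{jk})o_{jk}+\tfrac12\theta_0^T\Lambda\theta_0\Bigr)\;e^{-(\theta-\theta_0)^T\Lambda(\theta-\theta_0)/2}\prod_{j,k}P_\theta(k|j)^{m_{jk}}. \tag{9}$$

Put $w=H^{1/2}\theta$, $w_0=H^{1/2}\theta_0$ and $K=H^{-1/2}\Lambda H^{-1/2}$. Then (5) holds. Choose the log-gamma densities

$$f_{jk}(s)=\frac1{Z_{jk}}\exp\frac{m_{jk}(s+o_{jk})-x_je^{s+o_{jk}}}{c_{jk}},\qquad Z_{jk}=\Gamma(1/\tau_{jk})\,(p_{jk}\tau_{jk})^{1/\tau_{jk}}.$$

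As in the multinomial–Poisson transformation [2], the inner integral in (6) is now a gamma integral. Its $c_j$th power is

$$\Gamma(1/\rho_j)^{c_j}\rho_j^{x_j}\prod_kZ_{jk}^{-c_{jk}}P_\theta(k|j)^{m_{jk}}.$$

Substitute this into (6), and apply (3) to each $\tau_{jk}$ and $\rho_j$. The result is

$$\int e^{-(w-w_0)^TK(w-w_0)/2}\prod_{j,k}P_\theta(k|j)^{m_{jk}}\,dw\le(2\pi)^{d/2}e^E\prod_{j,k}p_{jk}^{m_{jk}}.$$

Together with (9) and $d\theta=(\det H)^{-1/2}dw$, this proves (4). ∎

The correction $E$ has simple upper bounds.

**Lemma 1** *The function $\mu$ is convex, and $0\le\omega'(\tau)\le\min\{\tau/6,\ \frac12\log(1+\tau/2)\}$. For every table with $H$ positive definite,*

$$E\le\tfrac14\sum_{j,k}m_{jk}\sigma_{jk}^4\qquad\text{and}\qquad E\le\tfrac d2\log(1+\sigma^2). \tag{10}$$

**Proof.** The recurrence for $\Gamma$ gives $\mu''(y)-\mu''(y+1)=1/(2y^2(y+1)^2)$. Let $F(y)$ be either $1/(6y^3)$ or $1/(2y^2(2y+1))$. The ratio of $F(y)-F(y+1)$ to this difference is, respectively,

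$$1+\frac1{3y(y+1)}\qquad\text{or}\qquad1+\frac{y^2}{2y+1}-\frac{y^2}{2y+3}.$$

Both exceed 1. Since $\mu''$ and $F$ vanish at infinity, telescoping gives $0\le\mu''\le F$. With $y=1/\tau$ we have $\omega''(\tau)=y^3\mu''(y)$, so $0\le\omega''\le\min\{1/6,\ 1/(4+2\tau)\}$. Stirling's series gives $\omega'(0)=0$, and integration gives the bounds on $\omega'$.

The bracket in $E$ is therefore at most $(\sigma_{jk}^4+2\rho_j\sigma_{jk}^2)/12$. Since $\rho_j\le\sum_kp_{jk}\sigma_{jk}^2$, Jensen's inequality gives the first part of (10). The bracket is also at most $\frac12\sigma_{jk}^2\log(1+\sigma^2)$, because $\sigma_{jk}^2+\rho_j\le2\sigma^2$. The second part follows from $\sum m_{jk}\sigma_{jk}^2=d-\operatorname{tr}K\le d$. ∎

Alzer's theorem now extends with no change in its constant.

**Corollary 1** *Let $q=1$ and $\Lambda=0$, and let $a_1,\dots,a_r$ affinely span $\mathbb R^d$. If the counts satisfy $x_k\ge c>0$ and have sum $x_+$, then*

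$$B(x)\le\beta_{d+1}(c)\,(\det H)^{-1/2}\prod_k(x_k/x_+)^{x_k},$$

*where $H$ is computed from the empirical table. The saturated case is Theorem 1.*

**Proof.** Here $\rho=1/x_+$. The outer products of the vectors $\sqrt{x_k}\,(v_k,x_+^{-1/2})$ sum to $I_{d+1}$. Their squared lengths $h_k=x_k\tau_k$ are thus at most 1 and sum to $d+1$. Put $y_k=1/\tau_k$, so that $c\le y_k\le x_+$ and

$$E=\sum_kh_k\mu(y_k)-\mu\Bigl(\sum_kh_ky_k\Bigr).$$

On the segment from $(c,\dots,c)$ to $y$, each coordinate is non-decreasing and is at most the weighted sum inside the last term. By convexity of $\mu$, the expression is non-increasing along this segment. Hence $E\le(d+1)\mu(c)-\mu((d+1)c)=\log\beta_{d+1}(c)-\frac d2\log2\pi$. ∎

The constants in (10) do not depend on $r$, so the sample space need not be finite.

**Corollary 2** *Let $\nu_1,\dots,\nu_q$ be probability measures on $\mathbb R^d$ with mean zero and finite fourth moments. Let $x_j>0$, and suppose $H=\Lambda+\sum_jx_j\operatorname{Cov}(\nu_j)$ is positive definite. Then*

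$$\int e^{-\theta^T\Lambda\theta/2}\prod_j\Bigl(\int e^{b\cdot\theta}d\nu_j(b)\Bigr)^{-x_j}d\theta\le\frac{(2\pi)^{d/2}}{\sqrt{\det H}}\exp\Bigl(\frac14\sum_jx_j\int(b^TH^{-1}b)^2d\nu_j(b)\Bigr),$$

*where a negative power of $\infty$ is zero.*

**Proof.** Suppose first that each $\nu_j$ has finitely many atoms $b_{jk}$, with masses $p_{jk}$. Split atoms so that all rows have the same length. Apply (4) and (10) with $a_{jk}=b_{jk}$, $o_{jk}=\log p_{jk}$ and $x_{jk}=x_jp_{jk}$.

In general, replace $b$ by its conditional expectation given a finite partition of $\mathbb R^d$. By Jensen's inequality this can only increase the left side. Along refining partitions that generate the Borel sets, the conditional expectations converge in $L^4$, so the right side converges. ∎

For a regular exponential family, take $\nu_j$ to be the law of the centred sufficient statistic at the posterior mode. The left side is then the posterior integral divided by the maximum of its integrand.

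For example, consider the $G$-Wishart integral $\int(\det\Omega)^{(\delta-2)/2}e^{-\operatorname{tr}(M\Omega)/2}d\Omega$ over the precision matrices of any graph $G$, with $M$ positive definite and $\delta>2$. Here $q=1$, $x_1=\delta-2$, and $d$ is the number of vertices plus edges. A centred Gaussian quadratic form has kurtosis at most 15. So the integral is at most $\exp\bigl(15d^2/(4(\delta-2))\bigr)$ times its Laplace approximation.

## 4 How large is the gap?

We first use the fitted table, so that $A$ is the Laplace approximation. Put

$$S=\sum_jx_j\max_k\sigma_{jk}^4.$$

**Theorem 4** *Whenever $B(x)<\infty$, the fitted table satisfies*

$$-\frac S{32}\le\log B(x)-A\le E\le\frac S4, \tag{11}$$

$$|\log B(x)-A|\le\frac d2\log(1+\sigma^2). \tag{12}$$

*None of the constants $1/32$, $1/4$ and $1/2$ can be reduced. The Kullback–Leibler divergence $\mathrm{KL}(\mathcal N(\hat\theta,H^{-1})\,\|\,\text{posterior})$ is at most $9S/32$.*

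**Proof.** The upper bounds are (4) and (10). For the lower bounds, substitute $\theta=\hat\theta+H^{-1/2}w$. This gives $B(x)=e^A(2\pi)^{-d/2}\int e^{-\Psi(w)}dw$, where

$$\Psi(w)=\tfrac12w^TKw+\sum_jx_j\log\sum_kp_{jk}e^{v_{jk}\cdot w}.$$

Let $w\sim\mathcal N(0,tI)$. The standard variational lower bound, followed by concavity of the logarithm, gives

$$\begin{aligned}\log B(x)-A&\ge\tfrac d2(1+\log t)-\mathbb E\Psi(w)\\&\ge\tfrac d2(1+\log t)-\tfrac t2\operatorname{tr}K-\sum_jx_j\log\sum_kp_{jk}e^{t\sigma_{jk}^2/2}.\end{aligned} \tag{13}$$

Recall that $\operatorname{tr}K+\sum m_{jk}\sigma_{jk}^2=d$. For $t=1$, Hoeffding's lemma bounds the last logarithm by $\frac12\sum_kp_{jk}\sigma_{jk}^2+\frac1{32}\max_k\sigma_{jk}^4$. This proves (11). The slack in the first line of (13) is then the stated divergence, which is therefore at most $S/4+S/32$.

For $t=1/(1+\sigma^2)$, use $\log y\le y-1$, $e^y-1\le ye^y$ and $te^{t\sigma^2/2}=te^{(1-t)/2}\le1$. The two subtracted terms in the second line of (13) total at most $d/2$. This proves (12).

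For sharpness, take the ordinary beta function with counts $(y,y)$. Then $S=\sigma^2=1/(2y)$ and $\log B-A=2\mu(y)-\mu(2y)$. This is asymptotic to $S/4$ as $y\to\infty$, and to $\frac12\log\sigma^2$ as $y\to0$.

For the constant $1/32$, take $q=1$, $r=4d$, $\Lambda=0$, zero offsets and all counts $N/(4d)$. Let the features be the $2d$ signed coordinate vectors and $2d$ copies of zero. The negative log integrand is a constant plus

$$N\log\Bigl(\frac12+\frac1{2d}\sum_i\cosh\theta_i\Bigr)=N\Bigl(\frac{|\theta|^2}{4d}+\frac{\sum_i\theta_i^4}{48d}-\frac{|\theta|^4}{32d^2}+O(|\theta|^6)\Bigr),$$

and $S=4d^2/N$. For fixed $d$, the classical Laplace expansion gives $\log B-A=-S\bigl(\frac1{32}-\frac1{16d}\bigr)+O(N^{-2})$. Let $N\to\infty$ and then $d\to\infty$. ∎

Suppose, for instance, that the counts total $N$, all feature coordinates lie in $[-1,1]$, and $H\succeq\kappa_0NI$. Then $\sigma^2\le4d/(\kappa_0N)$, so

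$$|\log B(x)-A|\le\frac{4d^2}{\kappa_0^2N}.$$

This is deterministic, is independent of $q$ and $r$, and holds for all such models simultaneously. With a Gaussian prior it bounds the error in the score itself. With a conjugate prior, the constant $B(\alpha)$ in (2) must also be computed or bounded. Theorem 4 applies to it, but that gap does not shrink with $N$.

Cussens [11] observed that determinism in the data changes the behaviour of his bound. Here it appears as a large $\sigma$: with zero counts and small pseudo-counts, the Laplace error can be arbitrarily large. Letac and Massam [19] determine the behaviour of Bayes factors for Markov networks as the pseudo-counts tend to zero. For such models, a different choice of Brascamp–Lieb weights gives a gap that is independent of the counts.

Let $q=1$, $\Lambda=0$, $D=d+1$ and $\hat a_k=(a_k,1)$. For $\vartheta\in\mathbb R^D$ write $u_k=o_k+\hat a_k\cdot\vartheta$, and define

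$$\Phi=\max_{\vartheta,\ R\succ0}\Bigl\{\log\det R+\sum_k\bigl(x_ku_k-e^{u_k}\cosh|R\hat a_k|\bigr)\Bigr\}.$$

The objective is concave and has one term per cell.

**Theorem 5** *In this setting, if all $x_k>0$ and the $a_k$ affinely span $\mathbb R^d$, then*

$$\Phi-D-\frac D2\log\log\frac{er}D\ \le\ \log\bigl(\Gamma(x_+)B(x)\bigr)\ \le\ \Phi+3D.$$

**Proof.** Integrating out the last coordinate shows that $\Gamma(x_+)B(x)=\int\exp\sum_k(x_ku_k-e^{u_k})\,d\vartheta$. Put $t_k=|R\hat a_k|$. The $k$th summand of the objective is at most $x_k(u_k+t_k)-\frac12e^{u_k+t_k}-x_kt_k$. Since the $\hat a_k$ span $\mathbb R^D$, the superlevel sets are compact and a maximiser $(\vartheta^*,R)$ exists.

At the maximiser, set $m_k=e^{u_k}\cosh t_k$, $\tau_k=t_k\tanh t_k$, $h_k=m_k\tau_k$ and $\zeta_k=R\hat a_k/t_k$. Stationarity in $\vartheta$ and in $R^2$ gives

$$\sum_k(x_k-m_k)\hat a_k=0,\qquad\sum_kh_k\zeta_k\zeta_k^T=I.$$

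In particular, $\sum_k(x_k-m_k)u_k$ does not depend on $\vartheta$, and $\sum_kh_k=D$. For unit vectors $\zeta_k$ satisfying the second identity and integrable $F_k\ge0$, the geometric Brascamp–Lieb inequality [3] states that $\int\prod_kF_k(\zeta_k\cdot w)^{h_k}dw\le\prod_k(\int F_k)^{h_k}$.

Substitute $\vartheta=\vartheta^*+Rw$, and take $F_k=\exp((m_ku_k-e^{u_k})/h_k)$, viewed as a function of $\zeta_k\cdot w$. Using (3),

$$\log\bigl(\Gamma(x_+)B(x)\bigr)\le\Phi+\sum_k\Bigl[m_k\log\cosh t_k+m_k\omega(\tau_k)+\frac{h_k}2\log\frac{2\pi\tau_k}{t_k^2}\Bigr].$$

We have $\log\cosh t_k\le\tau_k\le\min\{t_k,t_k^2\}$, and Lemma 1 gives $\omega(\tau)\le\frac\tau2\log(1+\tau/2)$. So the $k$th bracket is at most $h_k(1+\frac12\log3\pi)\le3h_k$. This proves the upper bound.

For the lower bound, restrict the integral to $C=\{w:|\zeta_k\cdot w|\le1\text{ for all }k\}$. This set is symmetric, so the mean of $e^{t_k\zeta_k\cdot w}$ over it is at most $\cosh t_k$. Jensen's inequality gives the lower bound $\Phi+\log\operatorname{vol}C$.

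We estimate the volume as Gluskin [16] does. Šidák's lemma [22] says that the centred Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Applied to $\mathcal N(0,T^{-2}I)$, it gives

$$\operatorname{vol}C\ge(2\pi/T^2)^{D/2}\bigl(1-e^{-T^2/2}\bigr)^r.$$

Take $T^2=2\log(er/D)$. Since $r\ge D$, the last factor is at least $e^{-D}$, which completes the proof. ∎

## 5 Pruning the search for parent sets

Because the table in Theorem 2 is free, a single fitted model can bound the scores of all its supersets. Constructing a dual feasible point in this way is also the principle behind safe screening for the lasso [15].

Take zero offsets and a Gaussian prior, with $\alpha=0$ and $\Lambda=\lambda I$ for some $\lambda>0$. Let $U$ be the set of candidate parents, and let the rows be its observed instantiations. The coordinates of $\theta$ form an intercept block and one block of size $d_i\ge1$ for each $i\in U$. The model for $W\subseteq U$ uses the intercept block and the blocks of $W$. Its dimension is $d_W$, and a subscript $W$ denotes restriction to its coordinates.

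Fix $L\subseteq U$, with mode $\hat\theta$ and fitted table $p$. Compute $g$, $H$ and $\sigma$ from this table using all the features of $U$. Let $g_i$ be block $i$ of $g$, let $\kappa$ be the smallest eigenvalue of $H$, and put

$$\varepsilon=\sigma\Bigl(\frac1\kappa\sum_{i\in U\setminus L}|g_i|^2\Bigr)^{1/2},\qquad\eta=\varepsilon+5\sigma^2.$$

**Theorem 6** *If $\varepsilon\le1/2$, then every $W$ with $L\subseteq W\subseteq U$ satisfies*

$$z(W)\le z(L)+\eta d_W+\sum_{i\in W\setminus L}\Bigl(\frac{|g_i|^2}\kappa-\frac{d_i}2\log\frac\kappa\lambda\Bigr). \tag{14}$$

*In particular, all proper supersets of $L$ within $U$ can be pruned if $\varepsilon\le1/2$ and*

$$\frac{|g_i|^2}\kappa+\eta(d_L+d_i)<\frac{d_i}2\log\frac\kappa\lambda\qquad\text{for every }i\in U\setminus L. \tag{15}$$

**Proof.** For any table $p'$, with primed quantities computed in model $W$, Theorem 2 gives

$$z(W)\le\sum_{j,k}m'_{jk}\log p'_{jk}+\frac{|g'|^2}{2\lambda}-\frac12\log\det\frac{H'}\lambda+E'. \tag{16}$$

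Pad $\hat\theta$ with zeros. Since $g_L=\lambda\hat\theta$, we can write $g_W=\lambda\hat\theta+y$, where $y$ consists of the blocks $g_i$ with $i\in W\setminus L$. Put $\delta=H_W^{-1}y$ and $e_{jk}=b_{jk}\cdot\delta$. Then $\delta^TH_W\delta\le|y|^2/\kappa$.

Restricting to fewer coordinates cannot increase $\sigma_{jk}$, because $\sigma_{jk}^2=\max_{\theta\ne0}(b_{jk}\cdot\theta)^2/\theta^TH\theta$. Hence $|e_{jk}|\le\varepsilon$, and $p'_{jk}=p_{jk}(1+e_{jk})$ is a table. For this table,

$$g'=g_W-(H_W-\lambda I)\delta=\lambda(\hat\theta+\delta).$$

Using $\log(1+e_{jk})\le e_{jk}$ and $\sum_km_{jk}e_{jk}=0$,

$$\sum m'_{jk}\log p'_{jk}\le\sum m_{jk}\log p_{jk}+\delta^T(H_W-\lambda I)(\hat\theta+\delta).$$

Also $\delta^TH_W\hat\theta=y\cdot\hat\theta=0$. So the first two terms of (16) total at most

$$\sum m_{jk}\log p_{jk}+\frac\lambda2|\hat\theta|^2+\frac{|y|^2}\kappa.$$

Next, $p'\ge(1-\varepsilon)p$ implies $H'\succeq(1-\varepsilon)H_W$. The Schur complement of $H_L$ in $H_W$ has eigenvalues at least $\kappa$. Therefore

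$$-\frac12\log\det\frac{H'}\lambda\le-\frac12\log\det\frac{H_L}\lambda-\frac{d_W-d_L}2\log\frac\kappa\lambda+\varepsilon d_W.$$

The vectors $b'_{jk}=b_{jk}-\sum_lp'_{jl}b_{jl}$ have $H_W^{-1}$-norm at most $2\sigma$. Thus $\sigma'^2\le8\sigma^2$, and (10) gives $E'\le4d_W\sigma^2$. Finally, (12) applied to $L$ gives

$$z(L)\ge\sum m_{jk}\log p_{jk}+\frac\lambda2|\hat\theta|^2-\frac12\log\det\frac{H_L}\lambda-\frac{d_L\sigma^2}2.$$

Combining these estimates proves (14). Summing (15) over $i\in W\setminus L$ proves the last claim. ∎

After one model fit, test (15) takes time polynomial in $N$, $r$ and $d_U$, and it can remove $2^{|U\setminus L|}-1$ parent sets. It is valid on all data. The last result gives conditions under which it succeeds.

**Theorem 7** *Fix $\lambda$, $\kappa_0\in(0,1]$, a bound on the block sizes, a parent set $L$ with its features and marginal distribution, and a parameter $\theta^*$ of model $L$. For each $N$, suppose that:*

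- *the $N$ datapoints are independent and identically distributed, and the child has conditional distribution $P_{\theta^*}$ given $U$;*
- *all feature coordinates lie in $[-1,1]$;*
- *the Fisher information per datapoint of model $U$ at $\theta^*$ is at least $\kappa_0I$;*
- *$|U|\le N^{\kappa_0/20}$.*

*Then $\varepsilon\le1/2$ and (15) hold with probability tending to one as $N\to\infty$.*

**Proof.** Put $\gamma=\kappa_0/20$. Model $L$ is fixed and regular, so $\hat\theta-\theta^*=O_P(N^{-1/2})$. As the features are bounded, replacing $\theta^*$ by $\hat\theta$ changes the entries of $g$ and $H$ by $O_P(\sqrt N)$, uniformly over entries.

At $\theta^*$, and given the values of $U$, each coordinate of $g$ is a sum of $N$ independent centred variables with range at most 2. By Hoeffding's inequality, its square exceeds $3\gamma N\log N$ with probability at most $2N^{-3\gamma/2}$. There are $O(N^\gamma)$ coordinates. So at $\hat\theta$, with probability tending to one, $|g_i|^2\le4\gamma d_iN\log N$ for all $i$.

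Likewise, all entries of $H/N$ are within $O_P(\sqrt{\log N/N})$ of those of the Fisher information. Since $\gamma<1/2$, it follows that $\kappa\ge\kappa_0N/2$ with probability tending to one.

On these events, $\sigma^2\le4d_U/\kappa=O(N^{\gamma-1})$ and $\varepsilon^2=O(N^{2\gamma-1}\log N)$, so $\eta\to0$. The left side of (15) is at most $\frac25d_i\log N+o(1)$. The right side is at least $\frac12d_i\log N-O(1)$. ∎

The first assumption holds, for example, for samples from a BN with log-linear conditional distributions, when $L$ is the true parent set and $U$ contains no descendants of the child. Theorem 7 says nothing about misspecified candidate sets, and no experiments are reported here. It remains to measure how much (14) prunes in that case, and to find its counterpart for conjugate priors.

## REFERENCES

[1] H. Alzer. Inequalities for the Beta function of n variables. *The ANZIAM Journal*, 44:609–623, 2003.

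[2] S. G. Baker. The multinomial-Poisson transformation. *The Statistician*, 43:495–504, 1994.

[3] K. Ball. Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, LNM 1376, pages 251–260, 1989.

[4] R. F. Barber, M. Drton, and K. M. Tan. Laplace approximation in high-dimensional Bayesian regression. arXiv:1503.08337, 2015.

[5] A. Barvinok and M. Rudelson. A quick estimate for the volume of a polyhedron. *Israel Journal of Mathematics*, 2024.

[6] J. Bennett and N. Bez. Closure properties of solutions to heat inequalities. arXiv:0806.2086, 2008.

[7] J. Bennett, A. Carbery, M. Christ, and T. Tao. The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geometric and Functional Analysis*, 17:1343–1415, 2008.

[8] H. J. Brascamp and E. H. Lieb. Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Advances in Mathematics*, 20:151–173, 1976.

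[9] E. A. Carlen, E. H. Lieb, and M. Loss. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *Journal of Geometric Analysis*, 14:487–520, 2004.

[10] A. H. C. Correia, J. Cussens, and C. de Campos. On pruning for score-based Bayesian network structure learning. In *Proc. AISTATS*, 2020.

[11] J. Cussens. An upper bound for BDeu local scores. In *Proc. ECAI Workshop on Algorithmic Issues for Inference in Graphical Models*, 2012.

[12] C. P. de Campos and Q. Ji. Properties of Bayesian Dirichlet scores to learn Bayesian network structures. In *Proc. AAAI*, pages 431–436, 2010.

[13] G. P. Dehaene. A deterministic and computable Bernstein–von Mises theorem. arXiv:1904.02505, 2019.

[14] P. Diaconis and D. Ylvisaker. Conjugate priors for exponential families. *Annals of Statistics*, 7:269–281, 1979.

[15] L. El Ghaoui, V. Viallon, and T. Rabbani. Safe feature elimination in sparse supervised learning. *Pacific Journal of Optimization*, 8:667–698, 2012.

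[16] E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik*, 64:85–96, 1989.

[17] Alexander Katsevich and Anya Katsevich. High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151, 2026.

[18] Anya Katsevich. The Laplace asymptotic expansion in high dimensions. arXiv:2406.12706, 2024.

[19] G. Letac and H. Massam. Bayes factors and the geometry of discrete hierarchical loglinear models. *Annals of Statistics*, 40:861–890, 2012.

[20] D. J. C. MacKay. Choice of basis for Laplace approximation. *Machine Learning*, 33:77–86, 1998.

[21] H. Massam, J. Liu, and A. Dobra. A conjugate prior for discrete hierarchical log-linear models. *Annals of Statistics*, 37:3431–3467, 2009.

[22] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62:626–633, 1967.

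[23] M. Teyssier and D. Koller. Ordering-based search: A simple and effective algorithm for learning Bayesian networks. In *Proc. UAI*, pages 584–590, 2005.
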